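\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gb}{G_{\mathrm{bip}}(n,p)}
\newcommand{\aS}{\alpha_{\mathrm{STAT}}}
\newcommand{\aC}{\alpha_{\mathrm{COMP}}}

\title{A Short Proof of Sharp Online Hardness for Balanced\\ Independent Sets in Dense Random Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the online search for large $\gamma$-balanced independent sets in the random bipartite graph $\Gb$. Fix $p\in(0,1)$, $\gamma\in(0,\frac12]$ and $\epsilon>0$, and let $b=1/(1-p)$ and $\aC=\gamma^{-1}\log_b n$. Dhawan, K{\i}z{\i}lda\u{g} and Maitra used the Overlap Gap Property to prove that an online algorithm without look-ahead reaches size $(1+\epsilon)\aC$ with probability at most $\exp(-\Omega(\epsilon^2\log_b^2n))$. We derive their theorem from one inequality: the size $M$ of the smaller side of the algorithm's independent set satisfies
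\[
\PP[M\ge j]\le 2n\,b^{-j}\,\PP[M\ge j-1].
\]
The proof examines a single round of the algorithm. It uses no correlated instances, no stopping time and no enumeration of vertex sets.

We also give short proofs of their matching algorithmic guarantee and of their statistical threshold. Finally, for algorithms that may choose the vertex order, we determine the leading constant in the exponent of the best success probability at size $(1+\epsilon)\aC$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the limits of online algorithms for independent sets in dense random graphs. In $G(n,\frac12)$ the independence number is about $2\log_2n$ with high probability (whp), whereas the greedy algorithm stops near $\log_2n$~\cite{GM75}. Karp~\cite{Kar76} asked whether an efficient algorithm can beat greedy by a constant factor. Greedy is \emph{online}: it meets the vertices one at a time and accepts or rejects each on the spot. Gamarnik, K{\i}z{\i}lda\u{g} and Warnke~\cite{GKW25} showed that no online algorithm achieves such an improvement. Dhawan, K{\i}z{\i}lda\u{g} and Maitra~\cite{DKM25} then proved a bipartite counterpart. Our purpose is to give a simpler proof of the latter theorem.

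\subsection{Random Bipartite Graphs}

The graph $\Gb$ has two sides $L$ and $R$ of $n$ vertices each, and the $n^2$ pairs in $L\times R$ are edges independently with probability $p$. Either side is itself independent, so one asks for sets that meet both sides in prescribed proportions.

\begin{definition}[\cite{PW24,DKM25}]
A set $I\subseteq L\cup R$ is \emph{$\gamma$-balanced} if one of $|I\cap L|$ and $|I\cap R|$ differs from $\gamma|I|$ by less than $1$.
\end{definition}

The other count then differs from $(1-\gamma)|I|$ by less than $1$. Thus $\gamma$ and $1-\gamma$ define the same sets, and as in~\cite{DKM25} we take $\gamma\le\frac12$.

\subsection{Summary of Main Results}

Throughout, $p\in(0,1)$, $\gamma\in(0,\frac12]$ and $\epsilon>0$ are fixed, and implicit constants may depend on them. Online algorithms have no look-ahead (see Definition~\ref{def:online}). We write
\[
b=\frac1{1-p},\qquad \ell=\log_bn,\qquad \aS=\frac{\ell}{\gamma(1-\gamma)},\qquad \aC=\frac{\ell}{\gamma}.
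\]
The next three theorems are due to~\cite{DKM25}, and our contribution lies in their proofs. The third is the main theorem of that paper.

\begin{theorem}[Informal, see Theorem~\ref{thm:stat}]
Whp, the maximum size of a $\gamma$-balanced independent set of $\Gb$ is $(1+o(1))\aS$.
\end{theorem}

\begin{theorem}[Informal, see Theorem~\ref{thm:ach}]
For $\epsilon<1$, a truncated greedy algorithm whp outputs a $\gamma$-balanced independent set of size at least $(1-\epsilon)\aC$.
\end{theorem}

\begin{theorem}[Informal, see Theorem~\ref{thm:imp}]\label{thm:imp-informal}
Every online algorithm outputs a $\gamma$-balanced independent set of size at least $(1+\epsilon)\aC$ with probability at most $b^{-(1/2-o(1))\epsilon^2\ell^2}$.
\end{theorem}

The same method identifies the best exponent. To our knowledge it has not been determined before.

\begin{theorem}[Informal, see Theorem~\ref{thm:exact}]
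Among online algorithms, which may choose their vertex order, the best success probability for the task in Theorem~\ref{thm:imp-informal} is $b^{-(\rho+o(1))\ell^2}$, where
\begin{equation}\label{eq:rho}
\rho=\epsilon\left((1+\epsilon)\frac{1-\gamma}{\gamma}-1\right).
\end{equation}
\end{theorem}

\subsection{Proof Overview}

The statistical threshold comes from the first two moments. One inequality makes the second moment factor over the two sides, so no case analysis is needed. The algorithmic results rest on the fact that a new vertex avoids $d$ accepted vertices of the opposite side with probability $b^{-d}$.

\paragraph{Achievability result} We keep the algorithm of~\cite{DKM25}, but analyze its two stages together. If it fails, then it has tried all $n$ vertices of some side, and each try had a chance $\Omega(n^{\epsilon-1})$ of being accepted.

\paragraph{Impossibility result} We follow the \emph{smaller} side of the independent set. It can grow to size $j$ only when the new vertex avoids at least $j$ vertices of the other side. There are $2n$ rounds in which this might happen, so reaching $j$ is at most $2nb^{-j}$ times as likely as reaching $j-1$. Multiplying these ratios proves the theorem. The complete proof consists of identity~\eqref{eq:round} and Section~\ref{sec:imp}.

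\subsection{Open Problems}

\paragraph{Lower-Order Terms} The exponents in our upper and lower bounds on the best success probability differ by $O(\ell\log\ell)$. What is the next term after $\rho\ell^2$?

\paragraph{Future Queries} The papers~\cite{GKW25,DKM25} also study algorithms that may query pairs in advance. We do not treat that model, in which~\eqref{eq:round} can fail. What is the least query budget that allows size $(1+\epsilon)\aC$ whp, when this is below $\aS$?

\section{Online Lower Bounds and OGP: Prior Work}

The Overlap Gap Property (OGP) originates in work of Gamarnik and Sudan~\cite{GS14} on local algorithms. Perkins and Wang~\cite{PW24} applied it to balanced independent sets in sparse random bipartite graphs.

\paragraph{OGP for Online Algorithms} The proof in~\cite{DKM25} follows the scheme of~\cite{GKW25}. It stops the algorithm when the larger side of its set has almost $\ell$ vertices, and completes the exposed graph in $\Theta(\epsilon^{-2})$ independent ways. Jensen's inequality bounds from below the probability of succeeding on every completion. A count of tuples of independent sets bounds it from above. The scheme has also been used for hypergraphs, including the multipartite generalization of our problem~\cite{DDK26}, and for common induced subgraphs~\cite{GRS26}.

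\paragraph{Direct Arguments} The closest earlier work is by Dhawan, K{\i}z{\i}lda\u{g}, Maitra, Mao and Wee~\cite{DKMMW26}, who already dispensed with correlated instances in an online lower bound. For induced matchings in $G(n,p)$, they stop the algorithm halfway between the threshold and the target. They condition on the history at that random time, and take a first moment over the sets of unexposed vertices that could extend the solution. Their theorem concerns a different problem, but the method adapts to ours: stop when one side has $(1+\epsilon/2)\ell$ accepted vertices, and count the unexposed subsets of size about $\epsilon\ell/2$ on the other side. This is the simplest earlier route we know.

Our proof shares with theirs the observation that pairs at an unexposed vertex are still random. We need it only for one vertex in one fixed round. There is no intermediate size to choose, no conditioning at a random time, and no family of extensions to count. The only sum is over the $2n$ rounds.

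\paragraph{Classical Ingredients} The acceptance probability $b^{-d}$ is the basis of the classical analysis of greedy~\cite{GM75}. Our point is that this kind of calculation, applied to the smaller side, bounds every online algorithm. Section~\ref{sec:ach} uses the usual exponential-moment proof of Chernoff's bound. The induction in Section~\ref{sec:exact} has the shape of the Erd\H{o}s--Szekeres recursion~\cite{ES35}. The product that gives $\rho$ also occurs within the tuple count of~\cite[Section~6]{DKM25}, where it is bounded from below by $\epsilon^2$.

\section{Main Results}

We start with the statistical threshold, which is~\cite[Theorem~3.1]{DKM25}.

\begin{theorem}\label{thm:stat}
Fix $p,\epsilon\in(0,1)$ and $\gamma\in(0,\frac12]$, and let $n$ be large. For a positive integer $\alpha$, let $Z_\alpha$ count the $\gamma$-balanced independent sets of size $\alpha$ in $\Gb$.
\begin{enumerate}
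\item[(S1)] If $\alpha\ge(1+\epsilon)\aS$, then $\PP[Z_\alpha\ge1]\le(2b^2n^{-\epsilon})^\alpha=\exp(-\Omega(\log^2n))$.
\item[(S2)] If $\alpha\le(1-\epsilon)\aS$, then $\PP[Z_\alpha\ge1]\ge1-\alpha^2n^{-\epsilon}=1-\exp(-\Omega(\log n))$.
\end{enumerate}
\end{theorem}

\subsection{Algorithmic Setting}

We use the model of~\cite{DKM25}. It places no limit on computation.

\begin{definition}\label{def:online}
An \emph{online algorithm} has a random seed $\omega$ independent of $G\sim\Gb$. It starts with $I_0=\varnothing$ and does the following in rounds $t=1,\dots,2n$.
\begin{enumerate}
\item It chooses a vertex $v_t\notin\{v_1,\dots,v_{t-1}\}$, and then learns which of $v_1,\dots,v_{t-1}$ are adjacent to $v_t$.
\item It either accepts $v_t$, setting $I_t=I_{t-1}\cup\{v_t\}$, or rejects it, setting $I_t=I_{t-1}$.
\end{enumerate}
Each choice is a function of $\omega$ and of what has been learned so far. The output is $I_{2n}$.
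\end{definition}

\begin{definition}
The \emph{success probability at size $k$} of an online algorithm is the probability that $I_{2n}$ is a $\gamma$-balanced independent set with at least $k$ vertices.
\end{definition}

Call $v_t$ \emph{free} if it has no neighbor in $I_{t-1}$. An algorithm that accepts a vertex which is not free is certain to fail. Rejecting that vertex and all later ones instead cannot lower its success probability. We therefore assume that only free vertices are accepted.

Let $d_t$ be the number of vertices of $I_{t-1}$ on the side opposite to $v_t$. Let $H_t$ consist of $\omega$, the sequence $v_1,\dots,v_t$, and the graph induced on $\{v_1,\dots,v_{t-1}\}$. It determines $I_0,\dots,I_{t-1}$ and $d_t$. For a fixed seed, whether $H_t$ takes a given value depends only on the pairs inside the corresponding set $\{v_1,\dots,v_{t-1}\}$, and none of these pairs contains $v_t$. By the independence of the edges,
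\begin{equation}\label{eq:round}
\PP[v_t\text{ is free}\mid H_t]=b^{-d_t}\qquad(1\le t\le 2n).
\end{equation}

\subsection{Algorithmic Results}

The following is~\cite[Theorem~3.4]{DKM25}, with $n^{\epsilon}$ in place of $n^{\epsilon/2}$.

\begin{theorem}\label{thm:ach}
Fix $p,\epsilon\in(0,1)$ and $\gamma\in(0,\frac12]$. There is a polynomial-time acceptance rule whose success probability at size $(1-\epsilon)\aC$ is $1-\exp(-\Omega(n^\epsilon))$, under every way of choosing the vertices that Definition~\ref{def:online} allows.
\end{theorem}

The main theorem is~\cite[Theorem~3.5]{DKM25}. We prove it in an explicit form.

\begin{theorem}\label{thm:imp}
Let $p\in(0,1)$, $\gamma\in(0,\frac12]$ and $\epsilon>0$, and put $c=2+\log_b2$. If $n$ is large enough that $\epsilon\log_bn\ge c$, then every online algorithm has success probability less than
\[
b^{-(\epsilon\log_bn-c)^2/2}
\]
at size $(1+\epsilon)\aC$.
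\end{theorem}

\begin{remark}
The bound proved in~\cite{DKM25} is $\exp(-\kappa\epsilon^2\log_b^2n)$ for an unspecified constant $\kappa>0$ and large $n$. Theorem~\ref{thm:imp} gives this for every $\kappa<\frac12\log b$, for the same class of randomized, adaptive algorithms.
\end{remark}

\subsection{The Exact Exponent}

\begin{theorem}\label{thm:exact}
Fix $p\in(0,1)$, $\gamma\in(0,\frac12]$ and $\epsilon>0$. Let $P_n$ be the supremum, over all algorithms in Definition~\ref{def:online}, of the success probability at size $(1+\epsilon)\aC$. With $\rho$ as in~\eqref{eq:rho},
\[
b^{-\rho\ell^2-O(\ell\log\ell)}\le P_n\le b^{-\rho\ell^2+O(\ell)}.
\]
\end{theorem}

For $\gamma=\frac12$ we have $\rho=\epsilon^2$. For fixed $\gamma<\frac12$, the rate $\rho$ is of order $\epsilon$ as $\epsilon\to0$.

\section{Statistical Threshold: Proof of Theorem~\ref{thm:stat}}

For (S1), a $\gamma$-balanced set of size $\alpha$ has sides of sizes $\gamma\alpha+\theta$ and $(1-\gamma)\alpha-\theta$ with $|\theta|<1$. Their product is at least $\gamma(1-\gamma)\alpha^2-2\alpha\ge\alpha((1+\epsilon)\ell-2)$. There are at most $(2n)^\alpha$ such sets, so
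\[
\PP[Z_\alpha\ge1]\le(2n)^\alpha b^{-\alpha((1+\epsilon)\ell-2)}=(2b^2n^{-\epsilon})^\alpha.
\]

For (S2), put $x=\lfloor\gamma\alpha\rfloor$ and $y=\alpha-x$. Let $Z\le Z_\alpha$ count the independent sets with $x$ vertices in $L$ and $y$ in $R$. Fix $A\subseteq L$ and $B\subseteq R$ of these sizes. Choose $A'\subseteq L$ and $B'\subseteq R$ of the same sizes uniformly and independently, and set $U=|A\cap A'|$ and $V=|B\cap B'|$. The rectangles $A\times B$ and $A'\times B'$ share $UV$ pairs, so
\[
\E[Z^2]/\E[Z]^2=\E[b^{UV}].
\]
Since $U\le x$ and $V\le y$, we have $UV(x+y)\le xy(U+V)$. Since $x\le\gamma\alpha\le\alpha/2$, we also have $xy/(x+y)\le\gamma(1-\gamma)\alpha\le(1-\epsilon)\ell$. Hence $b^{UV}\le\lambda^U\lambda^V$ with $\lambda=n^{1-\epsilon}$. Now
\[
\E[\lambda^U]\le\sum_{S\subseteq A}\lambda^{|S|}\,\PP[S\subseteq A']\le\left(1+\frac{\lambda x}{n}\right)^x\le\exp(x^2n^{-\epsilon}),
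\]
and likewise $\E[\lambda^V]\le\exp(y^2n^{-\epsilon})$. As $U$ and $V$ are independent, the Cauchy--Schwarz inequality gives
\[
\PP[Z\ge1]\ge\E[Z]^2/\E[Z^2]\ge\exp(-\alpha^2n^{-\epsilon})\ge1-\alpha^2n^{-\epsilon}.
\]
This proves the theorem.\qed

\section{Achievability Result: Proof of Theorem~\ref{thm:ach}}\label{sec:ach}

Put $N=\lceil(1-\epsilon)\aC\rceil$ and $s=\lfloor\gamma N\rfloor\le N/2$, with $n$ large enough that $s\ge1$. The truncated greedy rule of~\cite{DKM25} can be stated as follows.
\begin{quote}
Both sides begin \emph{open}. Accept $v_t$ exactly when it is free and its side is open. The first side to collect $s$ accepted vertices closes at once. The other side closes when it has $N-s$.
\end{quote}
If both sides close, the output is a $\gamma$-balanced independent set of size $N$. Call round $t$ \emph{active} if the side of $v_t$ is open when $v_t$ is chosen. If the algorithm fails, then some side never closes. In that case $|I_{2n}|<N$ and at least $n$ rounds are active.

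In an active round, the opposite side is either open or was the first to close, so $d_t\le s$. By~\eqref{eq:round}, given $H_t$, the vertex is then accepted with probability at least
\[
q:=b^{-s}\ge(1-p)\,n^{\epsilon-1}.
\]
Let $a_t$ count the active rounds up to time $t$, and set $W_t=2^{-|I_t|}(1-q/2)^{-a_t}$. The history $H_t$ determines $W_{t-1}$ and whether round $t$ is active. An inactive round has $W_t=W_{t-1}$, and an active round has
\[
\E[W_t\mid H_t]=W_{t-1}\,\frac{1-b^{-d_t}/2}{1-q/2}\le W_{t-1}.
\]
Thus $\E[W_{2n}]\le W_0=1$. Failure forces $W_{2n}\ge2^{-N}(1-q/2)^{-n}$. By Markov's inequality it has probability at most $2^Ne^{-nq/2}=\exp(-\Omega(n^\epsilon))$, since $N=O(\log n)$.\qed

\section{Impossibility Result: Proof of Theorem~\ref{thm:imp}}\label{sec:imp}

Let $M_t=\min\{|I_t\cap L|,|I_t\cap R|\}$ and $M=M_{2n}$. The sequence $M_t$ starts at $0$ and increases by $0$ or $1$ in each round.

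Fix $j\ge1$ and a round $t$. If $M_{t-1}=j-1$ and $M_t=j$, then $v_t$ was accepted, so it is free. Moreover $d_t\ge M_t=j$, because the side opposite to $v_t$ gains nothing in round $t$. Since $H_t$ determines $M_{t-1}$ and $d_t$, identity~\eqref{eq:round} gives
\[
\PP[M_{t-1}=j-1,\ M_t=j]\le b^{-j}\,\PP[M_{t-1}=j-1,\ d_t\ge j]\le b^{-j}\,\PP[M\ge j-1].
\]
Summing over the $2n$ rounds yields
\begin{equation}\label{eq:rec}
\PP[M\ge j]\le2n\,b^{-j}\,\PP[M\ge j-1].
\end{equation}
Let $h=\lceil\log_b(2n)\rceil$. At $j=h+i$ the factor $2nb^{-j}$ is at most $b^{-i}$. Hence, for every integer $r\ge0$,
\[
\PP[M\ge h+r]\le b^{-(1+2+\dots+r)}\le b^{-r^2/2}.
\]

As $\gamma\le\frac12$, a $\gamma$-balanced set $I$ has more than $\gamma|I|-1$ vertices on each side. Success at size $(1+\epsilon)\aC$ therefore implies $M\ge\lfloor(1+\epsilon)\ell\rfloor$. Taking $r=\lfloor(1+\epsilon)\ell\rfloor-h>\epsilon\ell-c\ge0$ finishes the proof.\qed

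\section{Exact Exponent: Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

Throughout this section $n$ is large.

\subsection{Upper Bound}

We repeat the argument of Section~\ref{sec:imp}, keeping track of both sides. Let $E_t(x,y)$ be the event that $|I_t\cap L|\ge x$ and $|I_t\cap R|\ge y$. These events increase with $t$. Put $F(x,y)=\PP[E_{2n}(x,y)]$.

Let $x,y\ge1$ be integers, and suppose that $E_t(x,y)$ holds but $E_{t-1}(x,y)$ does not. Then $v_t$ was accepted, so it is free. If $v_t\in L$, then $E_{t-1}(x-1,y)$ holds and $d_t\ge y$. If $v_t\in R$, then $E_{t-1}(x,y-1)$ holds and $d_t\ge x$. Applying~\eqref{eq:round} and summing over $t$, we get
\[
F(x,y)\le2n\,b^{-y}F(x-1,y)+2n\,b^{-x}F(x,y-1).
\]
Let $g=\lceil\log_b(4n)\rceil$. We claim that $F(g+i,g+j)\le b^{-ij}$ for all integers $i,j\ge0$. This is trivial when $ij=0$. Otherwise, by induction on $i+j$,
\[
F(g+i,g+j)\le\tfrac12b^{-j}b^{-(i-1)j}+\tfrac12b^{-i}b^{-i(j-1)}=b^{-ij}.
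\]

A successful output has at least $x=\lfloor(1+\epsilon)\ell\rfloor$ vertices on one side and at least $y=\lfloor(1+\epsilon)\frac{1-\gamma}{\gamma}\ell\rfloor$ on the other. Both numbers exceed $g$, so the success probability is at most
\[
F(x,y)+F(y,x)\le2b^{-(x-g)(y-g)}=b^{-\rho\ell^2+O(\ell)}.
\]

\subsection{Lower Bound}

Now put
\[
N=\lceil(1+\epsilon)\aC\rceil,\quad x=\lfloor\gamma N\rfloor,\quad y=N-x,\quad m=\lfloor n/y\rfloor,\quad u=\lfloor\log_bm\rfloor.
\]
Then $u=\ell-O(\log\ell)$ and $0\le u\le x\le y$. Fix $x$ disjoint blocks of $m$ vertices in $L$, and $y$ such blocks in $R$. The algorithm scans $u$ blocks of $R$, then all $x$ blocks of $L$, and then the remaining $y-u$ blocks of $R$. It accepts the first free vertex of each block, if there is one, and rejects every other vertex of the graph. If every block contributes a vertex, the output is a $\gamma$-balanced independent set of size $N$.

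Suppose that all blocks before the current one have contributed. Then $d_t$ has a constant value $d$ throughout the current block, namely $0$, $u$ or $x$ in the three phases. By~\eqref{eq:round} and $m\ge b^u$, the block contributes with conditional probability
\[
1-(1-b^{-d})^m\ge1-\exp(-b^{u-d})\ge\tfrac12\min\{1,b^{u-d}\}.
\]
This is at least $\frac12$ in the first two phases, and at least $\frac12b^{-(x-u)}$ for each of the last $y-u$ blocks. Consequently
\[
P_n\ge2^{-N}b^{-(x-u)(y-u)}\ge b^{-\rho\ell^2-O(\ell\log\ell)},
\]
which completes the proof.\qed

\end{document}
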